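\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\MS}{\mbox{\rm MAL-SOC}}
\newcommand{\NASH}{\mbox{\rm NASH}}
\newcommand{\AoM}{\mbox{\rm AoM}}

\title{The Advantage of Malice over Selfishness\\ in Nonlinear Load Balancing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarty, Karande and Sangwan showed that in a load balancing game with linear latencies,
a malicious player MAL hurts an optimizing player SOC most by routing his flow as selfish agents
would on their own. This note determines how far that statement extends to nonlinear latencies,
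when MAL moves first and SOC responds optimally.

For polynomial latencies of degree at most $d$ with non-negative coefficients, we give a two-link game
in which the best attack costs SOC $(1+o(1))\,d/(e\ln^2 d)$ times as much as the selfish one.
We prove that this is the worst case over all series-parallel networks, including the constant $1/e$.

On parallel links with convex, strictly increasing, continuously differentiable latencies,
the selfish attack is optimal for all flow volumes if and only if the latencies have the form
$l(a_iz+b_i)$ for a single function $l$. Finally, on series-parallel networks with convex latencies,
two units of selfish flow are always at least as harmful as one unit of malicious flow.
For the polynomials above, $2d/(d+1)$ units suffice. Both numbers are best possible.
\end{abstract}

\section{Introduction}
An operator who routes a large volume of traffic has to share the network with traffic that she does not
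control. It is usual to model that background traffic as an equilibrium of selfish users.
How much worse off can the operator be if the background is placed by an adversary?
Chakrabarty, Karande and Sangwan \cite{CKS} gave a striking answer for parallel links with linear
latencies: not at all. We ask what remains of this answer when the latencies are not linear.

We use their model. Each link $i$ has a continuous non-decreasing latency
$l_i:[0,\infty)\to[0,\infty)$. The player MAL routes a flow $\x$ of value $\alpha>0$ from the source to the sink,
and the player SOC routes a flow $\y$ of value $r>0$. (In \cite{CKS} the unit of flow is chosen so that $r=1-\alpha$.)
SOC pays
$$C(\x,\y)=\sum_i y_i\,l_i(x_i+y_i).$$
In a \emph{load balancing game} the links are parallel. Our upper bounds hold, more generally,
in series-parallel networks.

Let $B(\x)=\min_{\y}C(\x,\y)$ be the cost of SOC's best response to $\x$, and let $F_N(\beta)$ be a Nash flow
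of $\beta$ units of infinitesimal selfish agents in the otherwise empty network. We compare
$$\MS(\alpha)=\max_{|\x|=\alpha}B(\x)\qquad\mbox{and}\qquad \NASH(\alpha)=B(F_N(\alpha)).$$
When the second quantity is positive, we call $\MS(\alpha)/\NASH(\alpha)$ the \emph{Advantage of Malice} (AoM).
Theorem 2.2 of \cite{CKS} and its proof show that $\AoM=1$ in linear load balancing games.

\medskip\noindent{\bf Remark:}
With linear latencies on parallel links, the order of play is irrelevant \cite{CKS}. With nonlinear latencies it matters, and
we let MAL move first throughout. In the other order the question has an easy answer.
Take $m$ links of latency $z^d$, with $d\ge2$. SOC must put at least $r/m$ on some link, and MAL can then make her pay
$r\alpha^d/m$, while $\NASH(\alpha)=r((\alpha+r)/m)^d$. The ratio grows without bound with $m$.
\medskip

Our main result is the asymptotically exact value of the Advantage of Malice for polynomials.
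Here and below, \emph{polynomials have non-negative coefficients}. Let $\rho_d$ be the supremum of AoM over all
series-parallel networks, all volumes, and all polynomial latencies of degree at most $d$.
We show (Theorems \ref{thm:upper} and \ref{thm:lower}) that
$$\rho_d=\left(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\right)\frac{d}{e\,\ln^2 d}.$$
The lower bound uses just two links, with latencies $(z/\ln d)^d$ and $1+z^d$.
So malice can be far worse than selfishness. Its advantage is nevertheless smaller, by a logarithmic factor, than the price
of anarchy for the same latencies, which is asymptotic to $d/\ln d$.

We also find exactly which load balancing games retain the conclusion of \cite{CKS}.
Among convex, strictly increasing, continuously differentiable latencies, $\AoM=1$ for all $\alpha$ and $r$ if and only
if the latencies are affine reparametrizations of one of them (Theorem \ref{thm:char}).
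Linear latencies qualify because any two increasing lines have the same shape.

Our last result measures the advantage in volume instead of cost (Theorem \ref{thm:volume}).
In series-parallel networks with convex latencies,
$$\MS(\alpha)\le\frac{\kappa^2}{4(\kappa-1)}\,\NASH(\kappa\alpha)\qquad\mbox{for }1<\kappa\le2,$$
and the factor is tight for each such $\kappa$. It equals $1$ at $\kappa=2$. For polynomials of degree at most $d$,
the least $\kappa$ that guarantees a factor of $1$ is $2d/(d+1)$.

\subsection{Related Work}
Karakostas and Viglas \cite{KV} and Babaioff, Kleinberg and Papadimitriou \cite{BKP} study a malicious player whose victims are
selfish. The game with a single optimizing victim, in the form used here, is from \cite{CKS}.

The closest later work that we know of is by Blocq and Orda \cite{BO}. They consider the maximin value $\MS$ on parallel links with convex,
strictly increasing, continuously differentiable latencies. They show that at the maximin profile the malicious flow
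behaves like a continuum of selfish users. Those users are in equilibrium \emph{with respect to the total load, SOC's flow included},
so their routing depends on SOC. The flow $F_N(\alpha)$ of \cite{CKS} is an equilibrium on its own, and models traffic that settled before
SOC arrived. The two notions agree for linear latencies on parallel links. Our results say when they are equally harmful and how far apart they can be.
The attack in our lower bound has the structure found in \cite{BO}, and we verify its value directly.

Known tools give an upper bound of $(1+o(1))\,d/\ln d$ on AoM for parallel links. The argument of \cite[Lemma 3.1]{CKS} lets SOC fill the links
up to the Nash flow of value $\alpha+r$. One then applies Roughgarden's price of anarchy bound \cite{Rou} to the latencies shifted by $F_N(\alpha)$.
We keep the idea of filling up to a target flow, but choose the target differently.
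The single-link estimates that we use are in the tradition of \cite{Rou,CSS,DG}. The extra logarithm comes from the fact that a
polynomial is convex on a log-log scale. The comparison with a larger volume is inspired by the bicriteria theorem of
Roughgarden and Tardos \cite{RT}, which compares a Nash flow with an optimal flow of twice the value.

\subsection{Notational Preliminaries}
We write $|\fu|$ for the value of a flow $\fu$, and $t_+=\max(t,0)$. A path always runs from the source to the sink.
A flow is a \emph{Nash flow} if it uses only paths of minimum latency.
Our upper bounds hold for every choice of $F_N$, and in our lower bounds for parallel links it is unique.
On parallel links with convex differentiable latencies, $\y$ is a best response to $\x$ if and only if, for some $\lambda$,
\begin{equation}\label{eq:kkt}
l_i(x_i+y_i)+y_il_i'(x_i+y_i)\ \ge\ \lambda\quad\mbox{for all $i$, with equality if }y_i>0.
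\end{equation}
We use Danskin's theorem \cite{Dan} in the following form. Suppose that $f(x,y)$ is continuously differentiable and $y$ ranges over a compact set.
Wherever the optimal $y$ is unique, the derivative of $\max_y f(x,y)$ (or of $\min_y f(x,y)$) is the derivative of $f$ in $x$ at that $y$.

A \emph{series-parallel} network is a single directed link, or two series-parallel networks joined in series or in parallel.
The next lemma is folklore; see \cite{Mil,Swa} for statements of this kind.

\begin{Lem}\label{lem:sp}
The following hold in a series-parallel network.
\begin{enumerate}
\item[(a)] If $\fu,\fv$ are flows with $|\fu|-|\fv|\ge r\ge0$, then there is a flow $\w$ of value $r$ with $w_i\le(u_i-v_i)_+$ for all $i$.
\item[(b)] Let $\x$ be a Nash flow and $L$ the minimum latency of a path under $\x$. There are numbers $q_i\in[0,l_i(x_i)]$, with $q_i=l_i(x_i)$
whenever $x_i>0$, whose sum along every path is $L$. Hence $\sum_iq_iw_i=L|\w|$ for every flow $\w$.
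\end{enumerate}
\end{Lem}
\begin{proof}
We use induction. A single link and a series composition are immediate, so consider a parallel composition with components $j=1,2$.
For (a), split $r=r^1+r^2$ with $0\le r^j\le(|\fu^j|-|\fv^j|)_+$, and apply the induction hypothesis to each component with $r^j>0$.
For (b), $\x$ restricts to a Nash flow on each component, with minimum latency $L^j\ge L$.
If $L^j>L$ then component $j$ carries no flow, and we multiply its numbers $q_i$ by $L/L^j$.
\end{proof}

\section{Optimality of Selfish Play in Convex Load Balancing Games}
In this section the links are parallel, and the latencies are convex, strictly increasing and continuously differentiable.
In particular they are unbounded, and $l_i'(z)>0$ for $z>0$. Define
$$\Phi_i(x,\lambda)=\max_{y\ge0}\ y\,(\lambda-l_i(x+y)).$$
The maximand is strictly concave, so the maximizer $y$ is unique. By Danskin's theorem,
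$\partial\Phi_i/\partial x=-y\,l_i'(x+y)$.

\begin{Lem}\label{lem:dual}
For every $\x$ and $\lambda$ we have $B(\x)\ge\lambda r-\sum_i\Phi_i(x_i,\lambda)$.
Equality holds when $\lambda$ is the multiplier in \eqref{eq:kkt} of a best response to $\x$.
\end{Lem}
\begin{proof}
We have $C(\x,\y)=\lambda r-\sum_iy_i(\lambda-l_i(x_i+y_i))$. Condition \eqref{eq:kkt} says exactly that each $y_i$ is the maximizer
in $\Phi_i(x_i,\lambda)$.
\end{proof}

\begin{Thm}\label{thm:char}
Consider parallel links with convex, strictly increasing, continuously differentiable latencies, numbered so that $l_1(0)$ is smallest.
Then $\MS(\alpha)=\NASH(\alpha)$ for all $\alpha,r>0$ if and only if there are $a_i>0$ and $b_i\ge0$ such that
$$l_i(z)=l_1(a_iz+b_i)\qquad\mbox{for all $i$ and all }z\ge0.$$
\end{Thm}
\begin{proof}
\emph{(If part)} Let $\x=F_N(\alpha)$ and let $\x'$ be any flow of value $\alpha$. Let $\lambda$ be the multiplier of the best response to $\x'$,
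and put $\psi(u)=\Phi_1(u,\lambda)$. Then $\Phi_i(x,\lambda)=\psi(a_ix+b_i)/a_i$. The function $\psi$ is convex, since it is the
maximum of $0$ and the affine functions $u\mapsto(v-u)(\lambda-l_1(v))$ over all $v\ge0$ with $l_1(v)\le\lambda$.

Put $u_i=a_ix_i+b_i$ and $u_i'=a_ix_i'+b_i$. Because $\x$ is a Nash flow, there is $u^*>0$ such that $u_i=u^*$ if $x_i>0$, and
$u_i'\ge u_i\ge u^*$ if $x_i=0$. In both cases convexity gives $\psi(u_i')-\psi(u_i)\ge\psi'(u^*)(u_i'-u_i)$.
Dividing by $a_i$ and summing,
$$\sum_i\Phi_i(x_i',\lambda)-\sum_i\Phi_i(x_i,\lambda)\ \ge\ \psi'(u^*)\sum_i(x_i'-x_i)=0.$$
Lemma \ref{lem:dual} now gives $B(\x')\le B(\x)$.

\medskip\noindent
\emph{(Only if part)} Let $g_j$ be the inverse of $l_j$. Fix a link $i$ and levels $P>L>l_i(0)$.
Put $x_j=g_j(L)$ if $l_j(0)<L$, and $x_j=0$ otherwise. Then $\x$ is the Nash flow of value $\alpha=\sum_jx_j$, and $x_1,x_i>0$. Set
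$$\lambda=P+\big(g_1(P)-g_1(L)\big)\,l_1'(g_1(P)).$$
Let $y_j$ be the maximizer in $\Phi_j(x_j,\lambda)$, and let $r=\sum_jy_j$. Then $\y$ is the best response to $\x$, with multiplier $\lambda$.
We have $y_1,y_i>0$ because $\lambda>L$, and $x_1+y_1=g_1(P)$ by the choice of $\lambda$.

By assumption $\x$ maximizes $B$. By Lemma \ref{lem:dual} it therefore minimizes $\sum_j\Phi_j(x_j,\lambda)$ among flows of value $\alpha$.
Since $x_1,x_i>0$, the two corresponding partial derivatives agree:
$$y_1l_1'(x_1+y_1)=y_il_i'(x_i+y_i).$$
With \eqref{eq:kkt} this gives $l_i(x_i+y_i)=l_1(x_1+y_1)=P$. The last display can thus be written as
$$\frac{g_1(P)-g_1(L)}{g_1'(P)}=\frac{g_i(P)-g_i(L)}{g_i'(P)}.$$
This holds for all $P>L$, so the ratio $(g_1(P)-g_1(L))/(g_i(P)-g_i(L))$ has derivative zero in $P$. Hence it equals a constant $a>0$, and
$g_1'=ag_i'$ on $(L,\infty)$. The last identity shows that $a$ does not depend on $L$. So $g_1=ag_i+b$ on $[l_i(0),\infty)$, where
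$b=g_1(l_i(0))\ge0$. Evaluating at $l_i(z)$ gives $l_i(z)=l_1(az+b)$.
\end{proof}

The theorem covers the families $(a_iz+b_i)^d$ and $c_ie^{a_iz}$. It excludes the pair $z,z^2$. It also excludes the quartic
road latencies $t_i+c_iz^4$, with $c_i>0$, unless all the free-flow times $t_i$ are equal.

\section{Bounding the Advantage of Malice}
We now turn to polynomials. Let $\y$ be SOC's best response to the selfish flow $\x$. To answer an arbitrary attack, SOC will fill the network up to a
target flow close to $\x+\y$. The flow $\x+\y$ itself is a poor target. It may contain a very slow link that carries little of $\y$ and much of $\x$,
and MAL can push SOC onto that link. So we inflate $\y$ by a factor $1+\gamma$, and then remove the surplus from the slow paths.
The first lemma performs the removal.

\begin{Lem}\label{lem:trim}
Let $\fu$ be a flow in a series-parallel network. Let $h_i:[0,u_i]\to[0,\infty)$ be continuous, with $h_i(0)=0$ and
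$(u_i-t)h_i(t)\le R_i$ for all $t\in[0,u_i]$. For every $\delta\in(0,|\fu|]$ there is a flow $\fv\le\fu$ of value $|\fu|-\delta$ such that
the sum of $h_i(v_i)$ along every path is at most $\frac1\delta\sum_iR_i$, the last sum being over all links.
\end{Lem}
\begin{proof}
By a limiting argument we may assume that all $R_i>0$. We use induction. For one link take $v=u-\delta$.
For a series composition use the same $\delta$ in both components and add the bounds.

For a parallel composition let $R^j$ be the sum of the $R_i$ in component $j$, let $R=R^1+R^2$, and put $\delta^j=\delta R^j/R$.
If $\delta^j\le|\fu^j|$ for both $j$, apply the induction hypothesis with $\delta^j$ and note that $R^j/\delta^j=R/\delta$.
Otherwise, say $\delta^1>|\fu^1|$. Take $\fv=0$ on the first component, where all path sums are then zero.
On the second, apply the induction hypothesis with $\delta-|\fu^1|$, which lies in $(\delta^2,|\fu^2|]$.
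\end{proof}

The second lemma concerns one link. Fix $K>1$ with $K\ln K\le d$, and put
$$\gamma=\frac{\ln K}{d}<1,\qquad \zeta=\gamma+\frac{1+1/K}{e\ln K}.$$
Call a link with loads $x,y$ \emph{light} if $x\le Ky$, and \emph{heavy} otherwise.

\begin{Lem}\label{lem:link}
Let $l$ be a polynomial of degree at most $d$, let $x,y\ge0$, and let $p=l(x+y)$.
Put $c=p$ if the link is light and $c=K\,l(x)$ if it is heavy, and let $h(t)=(l(x+t)-c)_+$. Then $h(0)=0$, and
$$\big((1+\gamma)y-t\big)\,h(t)\ \le\ \zeta\,yp\qquad\mbox{for }0\le t\le(1+\gamma)y.$$
\end{Lem}
\begin{proof}
Clearly $c\ge l(x)$, so $h(0)=0$. We may assume $y>0$ and $h(t)>0$. We use twice that $se^{-as}\le1/(ea)$ for $a>0$.

First let $t=(1+s)y$ with $0\le s\le\gamma$. Then $h(t)\le l((1+s)(x+y))\le e^{ds}p$, and
$$(\gamma-s)e^{ds}=K(\gamma-s)e^{-d(\gamma-s)}\le\frac K{ed}\le\frac1{e\ln K}\le\zeta.$$

Now let $t=(1-s)y$ with $0<s\le1$. Since $c<l(x+t)\le p$, the link is heavy and $l(x)<p/K$.
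Put $z=x+y$, and write $x+t=z-sy=x^\theta z^{1-\theta}$ with $\theta\in(0,1]$. Then
$$\theta=\frac{\ln(z/(z-sy))}{\ln(z/x)}\ \ge\ \frac{sy/z}{y/x}\ =\ \frac{sx}{z}\ \ge\ \frac{sK}{K+1}.$$
The coefficients of $l$ are non-negative, so H\"older's inequality gives
$$h(t)\le l(x^\theta z^{1-\theta})\le l(x)^\theta l(z)^{1-\theta}\le pK^{-\theta}.$$
Finally, $(\gamma+s)K^{-sK/(K+1)}\le\gamma+(1+1/K)/(e\ln K)=\zeta$.
\end{proof}

\begin{Thm}\label{thm:upper}
In a series-parallel network with polynomial latencies of degree at most $d$, for every $K>1$ with $K\ln K\le d$,
$$\MS(\alpha)\ \le\ \left(\Big(1+\frac1K\Big)\frac{d}{e\ln^2K}+2K+3\right)\NASH(\alpha).$$
In particular, $\rho_d\le\big(1+O(\ln\ln d/\ln d)\big)\,d/(e\ln^2d)$.
\end{Thm}
\begin{proof}
Let $\x=F_N(\alpha)$ and let $\y$ be a best response to it. Put $p_i=l_i(x_i+y_i)$ and $S=\NASH(\alpha)=\sum_iy_ip_i$.
Take $L$ and $q_i$ from Lemma \ref{lem:sp}(b). Since $q_i\le p_i$, we have $rL\le S$.

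Take $c_i$ and $h_i$ from Lemma \ref{lem:link}. Apply Lemma \ref{lem:trim} with $\fu=(1+\gamma)\y$, $\delta=\gamma r$ and $R_i=\zeta y_ip_i$.
We obtain a flow $\fv\le(1+\gamma)\y$ of value $r$ such that the sum of $h_i(v_i)$ along every path is at most $\zeta S/(\gamma r)$.
The target flow is $\x+\fv$.

Suppose MAL plays $\x'$. By Lemma \ref{lem:sp}(a), SOC has a flow $\w$ of value $r$ with $w_i\le(x_i+v_i-x_i')_+$.
On each link that $\w$ uses, the latency is at most $l_i(x_i+v_i)\le h_i(v_i)+c_i$. Therefore
$$C(\x',\w)\ \le\ \sum_iw_ih_i(v_i)\ +\ K\sum_{i\ {\rm heavy}}w_il_i(x_i)\ +\ \sum_{i\ {\rm light}}w_ip_i.$$
Decomposing $\w$ into paths shows that the first term is at most $\zeta S/\gamma$.
A heavy link has $x_i>0$ and hence $l_i(x_i)=q_i$, so the second term is at most $KrL\le KS$.
A light link has $w_i\le x_i+v_i\le(K+2)y_i$, so the third term is at most $(K+2)S$.
Since $\zeta/\gamma=1+(1+1/K)\,d/(e\ln^2K)$, the first claim follows. For the second, take $K=d/\ln^3d$ with $d$ large.
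\end{proof}

Two parallel links match this bound.

\begin{Thm}\label{thm:lower}
For every integer $d\ge2$ there is a two-link load balancing game with polynomial latencies of degree $d$ in which
$$\AoM\ \ge\ \frac{d}{2+e\,(1+\ln d)\,d\,(d^{1/d}-1)}\ =\ \Big(1-O\Big(\frac1{\ln d}\Big)\Big)\frac d{e\ln^2d}.$$
\end{Thm}
\begin{proof}
Put $T=\ln d$ and $\eta=d^{1/d}-1$, and take
$$l_1(z)=(z/T)^d,\qquad l_2(z)=1+z^d.$$
Both latencies equal $d$ at the loads $s_1=T(1+\eta)$ and $s_2=(d-1)^{1/d}$. Let $\alpha=T$ and $r=s_1+s_2-T$.
Since $1\le s_2\le1+\eta$, we have $0\le r-1\le(T+1)\eta$.

\emph{The selfish attack.} As $l_1(T)=l_2(0)$, the Nash flow is $(T,0)$. Let SOC send one unit on link 2, at cost $2$, and $r-1$ on link 1.
By Bernoulli's inequality the latency of link 1 is at most
$$\big(1+(1+1/T)\eta\big)^d\le(1+\eta)^{d(1+1/T)}=d^{\,1+1/T}=ed.$$
Hence $\NASH(\alpha)\le2+ed\,(T+1)\eta$.

\emph{A better attack.} Consider $\y=\tau\cdot(s_1/d,\ s_2/(d-1))$. For $\tau=d-1$ its value is $s_1+s_2-s_1/d$, which is at least $r$ because
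$s_1\le Td$. So we can choose $\tau\in(0,d-1]$ with $|\y|=r$. Then $y_i\le s_i$, and $\x=(s_1-y_1,\,s_2-y_2)$ is a flow of value $\alpha$.
We have $l_1'(s_1)=d^2/s_1$ and $l_2'(s_2)=d(d-1)/s_2$, so
$$l_i(s_i)+y_il_i'(s_i)=d+\tau d\qquad(i=1,2).$$
By \eqref{eq:kkt}, $\y$ is a best response to $\x$. All of SOC's flow has latency $d$, and so $\MS(\alpha)\ge rd\ge d$.

The asymptotic form follows from $d\eta=T(1+O(T/d))$.
\end{proof}

\noindent{\bf Remark:}
In this example the selfish agents leave link 2 empty. SOC sends almost everything there at constant latency, and pays a latency of order $d$
on only about $\ln^2d/d$ units. A malicious player takes over most of link 2, and she then pays latency $d$ on all of her flow.

\section{Trading Malice for Extra Selfish Flow}
We now let the selfish side have $\kappa$ times the volume of MAL, while SOC's volume stays at $r$.
The following lemma reduces the comparison to an inequality for a single link.

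\begin{Lem}\label{lem:transfer}
Let $\kappa,\sigma>0$ and $c\ge1$. Suppose that every latency $l$ of a series-parallel network satisfies
\begin{equation}\label{eq:local}
w\,\big(l(x'+w)-l(x)\big)\ \le\ c\,y\,\big(l(x+y)-l(x)\big)
\end{equation}
whenever $x,x',y\ge0$ and $0<w\le y+\sigma(x-\kappa x')$. Then $\MS(\alpha)\le c\cdot\NASH(\kappa\alpha)$.
\end{Lem}
\begin{proof}
Let $\x=F_N(\kappa\alpha)$, let $\y$ be a best response to it, and take $L$ and $q_i$ from Lemma \ref{lem:sp}(b).
Let $\x'$ have value $\alpha$. The values of $\y+\sigma\x$ and $\sigma\kappa\x'$ differ by $r$. So Lemma \ref{lem:sp}(a) gives a flow $\w$ of value $r$ with
$w_i\le(y_i+\sigma(x_i-\kappa x_i'))_+$. We claim that for all $i$,
$$w_i\big(l_i(x_i'+w_i)-q_i\big)\ \le\ c\,y_i\big(l_i(x_i+y_i)-q_i\big).$$
This is trivial if $w_i=0$, and it is \eqref{eq:local} if $w_i,x_i>0$. If $w_i>0=x_i$ then $w_i\le y_i$, and we add
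$w_i(l_i(0)-q_i)\le cy_i(l_i(0)-q_i)$ to \eqref{eq:local}.
Summing gives $C(\x',\w)-rL\le c\,(B(\x)-rL)$. As $c\ge1$, we get $C(\x',\w)\le cB(\x)$.
\end{proof}

\begin{Thm}\label{thm:volume}
Consider a series-parallel network.
\begin{enumerate}
\item[(i)] If the latencies are convex and $1<\kappa\le2$, then $\MS(\alpha)\le\frac{\kappa^2}{4(\kappa-1)}\NASH(\kappa\alpha)$.
For each such $\kappa$ the factor is best possible, even on two parallel links.
\item[(ii)] If the latencies are polynomials of degree at most $d$, then $\MS(\alpha)\le\NASH(\kappa\alpha)$ for $\kappa=2d/(d+1)$.
For each smaller $\kappa>0$ this fails on two parallel links.
\end{enumerate}
\end{Thm}
\begin{proof}
To check \eqref{eq:local}, put $t=x'+w-x$. We may assume $t>0$, since otherwise the left side is not positive.

(i) Take $\sigma=1/\kappa$. Then $w\le y+x/\kappa$ and $t\le y-(1-1/\kappa)x$. Hence $(\kappa-1)w+t\le\kappa y$, and the AM--GM inequality gives
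$wt\le\frac{\kappa^2}{4(\kappa-1)}y^2$. Also $t\le y$, so by convexity $l(x+t)-l(x)\le\frac ty\,(l(x+y)-l(x))$.
These two inequalities give \eqref{eq:local}.

For $\kappa=2$, equal constant latencies show tightness, whichever Nash flow is chosen. For $\kappa<2$ take $\alpha=1$, $r=\kappa/(2-\kappa)$, and
$$l_1(z)=(z-\kappa)_+,\qquad l_2(z)=1/N+N(z-1)_+.$$
The Nash flow of value $\kappa$ is $(\kappa,0)$. The response $(r-1,1)$ shows that $\NASH(\kappa)\le(r-1)^2+1/N$.
If MAL plays $(0,1)$, then SOC pays at least
$$\min_{0\le w\le r}\ \big[(r-w)(r-w-\kappa)_++Nw^2\big],$$
which tends to $r(r-\kappa)$ as $N\to\infty$. Finally, $r(r-\kappa)/(r-1)^2=\kappa^2/(4(\kappa-1))$.

(ii) Take $\sigma=1/2$. As a function of $t$, $l(x+t)-l(x)$ is a non-negative combination of $t,\dots,t^d$.
So it suffices to show that $wt^k\le y^{k+1}$ for $1\le k\le d$. By AM--GM,
$$(wt^k)^{1/(k+1)}\ \le\ \frac{w+kt}{k+1}\ =\ w+\frac k{k+1}(x'-x)\ \le\ w+\frac d{d+1}x'-\frac x2\ \le\ y.$$

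Now let $\kappa<2d/(d+1)$, and choose $\varepsilon>0$ so that $a=(d+1+\varepsilon)/2$ satisfies $\kappa a<d$.
Take $l_1(z)=z$, $l_2(z)=\varepsilon+z^d$ and $r=a+1$. By \eqref{eq:kkt} and strict convexity, the unique best response to the zero flow is $(a,1)$.
By Danskin's theorem the partial derivatives of $B$ at zero are $a$ and $d$. For small $\alpha$ the Nash flow is $(\kappa\alpha,0)$, so
$$\NASH(\kappa\alpha)=B(0)+\kappa a\alpha+o(\alpha),\qquad \MS(\alpha)\ge B((0,\alpha))=B(0)+d\alpha+o(\alpha).$$
The second quantity is strictly larger for small $\alpha$.
\end{proof}

\noindent{\bf Remark:}
Lemma \ref{lem:transfer} also shows that the Advantage of Malice is modest for small degrees. Take $\kappa=1$ and $0<\sigma<1$.
The constraint on $w$ reads $(1-\sigma)w+\sigma t\le y$, and AM--GM bounds $wt^k$ as before. This gives
$$\rho_d\ \le\ \max_{1\le k\le d}\ \frac{k^k}{(k+1)^{k+1}(1-\sigma)\sigma^k}.$$
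With $\sigma=1/2$, $16/27$ and $0.69$ respectively, we get $\rho_1=1$, $\rho_2\le729/704<1.036$ and $\rho_4<1.17$.
Theorem \ref{thm:volume}(ii) shows that $\rho_d>1$ for all $d\ge2$. We do not know the exact value of $\rho_d$ for any fixed $d\ge2$.

\section{Malice in General Networks}
Our upper bounds need some restriction on the network, as the closing example of \cite{CKS} shows.
Take $m$ links of latency $z$. Use links of latency zero to join the source to each of their tails, each of their heads to the sink,
and the head of the $j$-th to the tail of the $(j+1)$-st. Selfish agents spread evenly over the $m$ direct paths, so
$\NASH(\beta)\le r(\beta+r)/m$. MAL can send all his flow along the path through all $m$ links, so $\MS(\alpha)\ge r\alpha$.
In general networks, then, no constant factor in cost or in volume makes up for malice, even with linear latencies.

\end{document}
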